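# Procuring Costly Estimates and Other Hidden Work without Fines: Tight Bounds on Overpayment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A centre needs one of $N$ risk-neutral agents to carry out a task, such as generating a probabilistic estimate, with at least a specified effort. Effort is hidden. The agents share a known technology, but each has a private cost per unit of effort. If agents can be fined for poor outcomes, a second-price auction procures the task for a constant multiple of the second-lowest cost. We determine the best worst-case multiple achievable by randomised, dominant-strategy mechanisms whose payments are never negative. For every technology with finitely many actions and outcomes in which the task can be induced, this multiple is

$$\Theta(1),\qquad \Theta\!\left(e^{\sqrt{2\ln r^*\,\ln N}}\right)\qquad\text{or}\qquad\Theta(N),$$

according as a number $r^*$, computable by linear programming, equals $1$, lies in $(1,\infty)$, or is infinite. For scalar Gaussian estimates whose cost is proportional to the $q$-th power of their precision, with $q\ge1$, it is $\Theta(N^{1-1/(2q)})$. The implied constants depend on the technology. All of these bounds are attained by a second-price auction with random weights. For every technology in which the task can be induced, finite or not, an auction of this form is within a factor $O(\log^2N)$ of the best mechanism.

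*Key words:* Mechanism Design, Scoring Rules, Contract Theory, Limited Liability, Frugality

## 1. Introduction

A buyer of forecasts or measurements usually knows neither what they cost to produce nor how much care went into them. Papakonstantinou, Rogers, Gerding and Jennings (2011) handle both problems with two stages. An auction finds the cheapest agent, and a scoring rule scaled by the second-lowest bid makes that agent work. When the estimate turns out badly, however, the agent must pay the centre. The authors choose their scoring rule partly to limit this fine, and observe that removing it by raising all payments would destroy truthful bidding.

In an open system, fines may be impossible to collect. We therefore ask what it costs to do without them, when the whole mechanism may be redesigned.

An example shows the difficulty. An agent is asked to obtain a reading that cannot be forged. Efforts $0$, $1/2$ and $1$ succeed with probabilities $0$, $2/3$ and $1$, and the centre requires full effort. If success earns a prize $B$, the three choices give an agent with unit cost $c$ the utilities

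$$0,\qquad \tfrac23B-\tfrac12c,\qquad B-c .$$

The agent works fully when $c\le 2B/3$, but it profits from half effort whenever $c<4B/3$. A prize that motivates one agent thus attracts agents up to twice as expensive, who would like to win and then cut corners. The centre can pay these agents to stay away, or raise the prize until they too work, which attracts a further group.

With known costs, this task can be bought for $3/2$ times its cost. With private costs and no fines, we show that the best possible multiple of the second-lowest cost is $\Theta(2^{\sqrt{2\log_2N}})$.

In general, the answer depends on the *rent* that a contract designed for one agent must leave to a more expensive one. For risk-neutral agents that share a technology and differ in their unit costs, our contributions are as follows.

- We classify all finite technologies in which the task can be induced. The optimal overpayment has one of the three forms in the abstract, where $r^*$ is the least cost ratio at which the rent can be made zero (Theorem 4).
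- We deduce that forecasts in finite models require overpayment $\Theta(N)$. In the single-supplier Gaussian model of Papakonstantinou et al., with costs proportional to the $q$-th power of precision, it is $\Theta(N^{1-1/(2q)})$ (Corollaries 1 and 2).
- We give one auction format that attains all these bounds, and prove that it is within $O(\log^2N)$ of optimal for every technology (Theorem 5).

Section 2 states the problem and Section 3 develops the tools for lower bounds. Section 4 presents the auction. Section 5 proves the tight bounds, and Section 6 treats arbitrary technologies. Section 7 reviews related work and Section 8 concludes.

## 2. The Procurement Problem

A *technology* is a set of actions. Action $a$ requires effort $k(a)\ge0$ and generates an outcome from a known distribution. The centre sees the outcome but not the action. Some action has zero effort, and an action is *adequate* if $k(a)\ge1$.

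There are $N\ge6$ agents. Agent $i$ has a private *type* $c_i>0$ and bears cost $c_ik(a)$ for action $a$. We write $c_{(2)}$ for the second-lowest type.

A *contract* is a non-negative function $w$ of the outcome. Let $\mathbb E_aw$ be its expectation under action $a$, and put

$$U_w(c)=\sup_a\{\mathbb E_aw-c\,k(a)\},\qquad M(w)=\sup_a\mathbb E_aw .$$

An action attaining the first supremum is a *best response* of type $c$. We require of a contract that $M(w)<\infty$ and that every type has a best response. Both conditions are automatic for finite technologies. All maps are assumed measurable.

A *mechanism* collects a bid from each agent and then, possibly at random, gives each agent $i$ a contract $w_i$ and a recommended action $a_i$. We impose three conditions at every profile of bids.

1. *Obedience.* Almost surely, $a_i$ is a best response to $w_i$ for the type that $i$ bid.
2. *Truthfulness.* Whatever the others bid, bidding $c_i$ maximises $\mathbb E\,U_{w_i}(c_i)$.
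3. *Delivery.* Almost surely, some $a_i$ is adequate.

Condition 2 covers an agent that lies and then also disobeys. Individual rationality follows from $U_w\ge0$. Several agents may be paid or asked to work. Payments that depend on independent noise, such as the errors of an agent's peers, are included by averaging that noise into $w$.

A mechanism has *overpayment* at most $R$ if, at every profile of types, its expected total payment is at most $R\,c_{(2)}$. We write $\mathrm{OPT}(N)$ for the infimum over all mechanisms. The benchmark $c_{(2)}$ is what a second-price auction would pay for one unit of observable effort. Taking all types equal shows that $\mathrm{OPT}(N)\ge1$.

## 3. Contracts, Menus and Rents

### 3.1. Background

Let $G_w(c)$ be the supremum of $\mathbb E_aw$ over the best responses of type $c$. For $p>0$,

$$U_{pw}(c)=p\,U_w(c/p),\qquad G_{pw}(c)=p\,G_w(c/p). \tag{1}$$

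Let $\mathcal W$ be the set of contracts to which type $1$ has an adequate best response. We assume throughout that the task can be induced, meaning $\mathcal W\neq\emptyset$. Otherwise no mechanism exists.

If $a$ is a best response of type $1$ and $a'$ is one of type $c<1$, adding the two optimality inequalities gives $k(a')\ge k(a)$. So for $w\in\mathcal W$, every type $c\le p$ has an adequate best response to $pw$.

The *rent function* of the technology is

$$\rho(r)=\inf_{w\in\mathcal W}U_w(r),\qquad r\ge1 .$$

It is non-negative and non-increasing.

### 3.2. From Mechanisms to Menus

A *menu* assigns to each type $c$ a random contract $w^c$ and a best response $a^c$, with finite expected payment, such that

$$u(c):=\mathbb E\,U_{w^c}(c)\ \ge\ \mathbb E\,U_{w^{c'}}(c)\qquad\text{for all }c,c'. \tag{2}$$

Let $\pi(c)$ be the expected payment to type $c$, and $s(c)$ the probability that $a^c$ is adequate.

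**Lemma 1.** *In any menu, $u$ is convex and non-increasing, and:*

(a) *$\pi(c)\ge u(c)$ and $\pi(c)\ge c\,s(c)$ for all $c$;*

(b) *$\pi(c)\ge -c\,u'(c)$ for almost all $c$;*

(c) *$u(rc)\ge c\,\rho(r)\,s(c)$ for all $c>0$ and $r\ge1$.*

*Proof.* Let $\kappa(c)=\mathbb E\,k(a^c)\ge s(c)$. Then $\pi(c)=u(c)+c\kappa(c)$, which gives (a). By (2), $u(c')\ge\pi(c)-c'\kappa(c)$, with equality at $c'=c$. Hence $u$ is convex and has subgradient $-\kappa(c)\le0$ at $c$, which gives (b).

Whenever $a^c$ is adequate we have $w^c/c\in\mathcal W$, so $U_{w^c}(rc)\ge c\rho(r)$ by (1). Otherwise $U_{w^c}(rc)\ge0$. Now (2) gives (c). ∎

The next lemma is the source of all our non-trivial lower bounds on $\mathrm{OPT}(N)$.

**Lemma 2.** *Suppose that some mechanism has overpayment at most $R$. For every distribution $F$ of types with $F((0,1])\ge3/N$, there is a menu with*

$$\pi(c)\le R\ \text{ for all }c,\qquad \int\pi\,dF\le\frac RN,\qquad \int s\,dF\ge\frac1{2N}.$$

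*Proof.* To serve type $c$, choose an index $i$ uniformly, let $i$ bid $c$, and draw the other bids independently from $F$. Let $E_i$ be the event that at least two of the other bids are at most $1$. On $E_i$, use the mechanism's contract and recommendation for $i$. Otherwise use the zero contract and zero effort. Since $E_i$ does not depend on $i$'s bid, this is a menu.

On $E_i$ the second-lowest bid is at most $1$, so the expected total payment is at most $R$. As payments are non-negative, $\pi(c)\le R$. If all $N$ types are drawn from $F$, summing over $i$ likewise gives $N\int\pi\,dF\le R$.

If at least three types are at most $1$, then every $E_i$ holds and some action is adequate. This has probability at least $1/2$, because a binomial distribution with integer mean has that mean as its median (Kaas and Buhrman, 1980). Hence $N\int s\,dF\ge1/2$. ∎

## 4. A Mechanism That Never Imposes a Fine

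### 4.1. The Mechanism

The mechanism is specified by the distribution of a pair $(b,w)$, consisting of a weight $b\ge1$ and a contract $w\in\mathcal W$.

**Mechanism 1: the random-weight auction**

1. *First stage*

   1.1 The centre collects bids $\hat c_1,\dots,\hat c_N$ and draws independent copies $(b_i,w_i)$ of $(b,w)$.

   1.2 The winner is an agent that minimises $\hat c_i/b_i$. For every $i$, the centre sets $Z_i=\min_{j\ne i}\hat c_j/b_j$.

2. *Second stage*

   2.1 Every agent $i$ receives the contract $Z_ib_iw_i$.

   2.2 The winner is recommended an adequate best response. Each loser is recommended a best response, with zero effort if there is one.

Thus every agent's contract is scaled by the highest bid with which it could have won. A loser may earn something from inadequate work. The distribution of the weights is chosen to keep these earnings small.

### 4.2. Economic Properties of the Mechanism

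**Theorem 1.** *Mechanism 1 satisfies obedience, truthfulness and delivery. If*

$$\mathbb E\,[\,b\,G_w(y/b)\,]\ \le\ \Lambda\left(\Pr(b>y)+\frac1N\right)\qquad\text{for all }y>0, \tag{3}$$

*then its overpayment is at most $2\Lambda$.*

*Proof.* An agent's contract does not depend on its own bid. The winner has $\hat c_i\le Z_ib_i$, so it has an adequate best response. The three conditions follow.

The pair $(b_i,w_i)$ is independent of $Z_i$. Applying (1) and (3) with $y=c_i/Z_i$, the expected payment to $i$ given $Z_i$ is at most

$$Z_i\Lambda\left(\Pr(c_i/b_i<Z_i\mid Z_i)+1/N\right).$$

All weights are at least $1$, so $Z_i\le c_{(2)}$. The events $\{c_i/b_i<Z_i\}$ are disjoint. Summing over $i$ proves the bound. ∎

In Mechanism 1 an agent is indifferent between bids. This can be removed at a cost independent of $N$.

**Proposition 1.** *Fix $w\in\mathcal W$. Any mechanism can be modified so that the true type is the only dominant bid, while its overpayment rises by at most $2M(w)$.*

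*Proof.* With probability $1/N$, run the following instead. Let $p_i$ be the lowest bid other than $i$'s. A lowest bidder $i$ receives the contract $2p_iw$. Every other agent $j$ receives the constant fee $U_{2p_jw}(p_j)$. This pays at most $2NM(w)c_{(2)}$ in expectation.

Every type up to $2p$ has an adequate best response to $2pw$, so $U_{2pw}$ is strictly decreasing on $(0,2p]$. Hence types below $p_i$ strictly prefer to win, and types above $p_i$ strictly prefer to lose. Truthful bidding is therefore optimal, and a false bid is strictly worse whenever $p_i$ lies strictly between it and the true type. ∎

### 4.3. Discussion

If fines were allowed, the centre could always run the auction in Proposition 1 and subtract each agent's fee from its payments. Losers would get nothing, participation would remain rational, and the overpayment would be at most $2M(w)$. If instead types were known, the centre could offer the cheapest agent $i$ the contract $c_iw$. Any growth of $\mathrm{OPT}(N)$ is therefore caused by private costs and the absence of fines together.

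## 5. Tight Bounds on Overpayment

We first analyse two shapes of rent function, and then show that they cover the technologies of interest.

### 5.1. Rents That Decay as a Power

**Theorem 2.** *Let $\beta\ge0$ and $\gamma,K>0$. Suppose that $\rho(r)\ge\gamma r^{-\beta}$ for all $r\ge1$, and that some $w\in\mathcal W$ has $G_w(y)\le K\min\{1,y^{-\beta}\}$ for all $y>0$. Then $\mathrm{OPT}(N)=\Theta(N^{1/(1+\beta)})$, and Mechanism 1 attains this order.*

*Proof.* Put $C=N^{1/(1+\beta)}$.

For the upper bound, use this $w$ and a weight $b\in[1,C]$ with $\Pr(b>y)=y^{-\beta}/C$ for $1\le y<C$. Then

$$\mathbb E\,b^{1+\beta}=1+\int_1^C(1+\beta)y^\beta\Pr(b>y)\,dy\le2+\beta .$$

So the left side of (3) is at most $K(2+\beta)y^{-\beta}$. For $1\le y<C$ we have $y^{-\beta}=C\Pr(b>y)$, and for $y\ge C$ we have $y^{-\beta}\le C/N$. For $y<1$ the left side is at most $KC$, and $\Pr(b>y)=1$. Thus (3) holds with $\Lambda=K(2+\beta)C$.

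For the lower bound, let $F$ put mass $3/N$ on type $1$ and the remaining mass, which is at least $1/2$, on type $C$. By Lemma 1, any menu has $\pi(C)\ge\gamma C^{-\beta}s(1)$ and $\pi(C)\ge Cs(C)$. Therefore

$$\int s\,dF\le\left(\frac{6C^\beta}{\gamma N}+\frac1C\right)\int\pi\,dF=\frac{1+6/\gamma}{C}\int\pi\,dF .$$

Lemma 2 gives $R\ge C/(2+12/\gamma)$. ∎

### 5.2. Rents That Vanish

Suppose now that a contract attracts types up to $r$ times its target. A rough calculation suggests the answer. For buying at cost level $r^j$ to require a payment of $R$, the next level should hold about $R/r^j$ times as many agents. Multiplying these factors over all levels below $R$ gives $\ln N\approx(\ln R)^2/(2\ln r)$. The next theorem proves that the resulting value of $R$ is correct up to a constant factor.

**Theorem 3.** *Let $r>1$ and $t=\ln r$.*

(a) *If some $w\in\mathcal W$ has $U_w(r)=0$, then Mechanism 1 achieves overpayment at most $2(1+\sqrt r)M(w)\,e^{\sqrt{2t\ln N}}$.*

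(b) *If there is $\gamma>0$ with $\rho(re^{-\eta})\ge\gamma\eta$ for all $\eta\in(0,t]$, then $\mathrm{OPT}(N)=\Omega(e^{\sqrt{2t\ln N}})$, with a constant depending only on $r$ and $\gamma$.*

*Proof of (a).* Every action has $\mathbb E_aw\le rk(a)$. A best response of a type $y>r$ thus satisfies $0\le\mathbb E_aw-yk(a)\le(r-y)k(a)$. It has zero effort and zero payment, so $G_w(y)=0$ for $y>r$.

Put $L=\sqrt{2t\ln N}$ and

$$H(z)=\exp\frac{(L-z)^2-L^2}{2t}.$$

Then $H(0)=1$, $H(L)=1/N$, and

$$H(z-t)=\sqrt r\,e^{L-z}H(z). \tag{4}$$

Let $b=e^Y$, where $Y\in[0,L]$ has $\Pr(Y\ge z)=H(z)$ on $[0,L]$. Its only atom is at $L$, and $\Pr(Y\ge z)\le H(z)$ also holds for $z<0$.

With $x=\ln y$, the left side of (3) is at most $M(w)I$, where $I=\mathbb E[e^Y\mathbf 1\{Y\ge x-t\}]$. There are three cases.

- If $x<0$, then $I\le e^L=e^L\Pr(Y>x)$.
- If $0\le x<L$, splitting at $Y=x$ and using (4) gives $I\le e^LH(x)+e^xH(x-t)=(1+\sqrt r)e^L\Pr(Y>x)$.
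- If $x\ge L$, then $I\le e^LH(L-t)=\sqrt r\,e^L/N$.

So (3) holds with $\Lambda=(1+\sqrt r)M(w)e^L$, and Theorem 1 applies. ∎

*Proof of (b).* We first construct a distribution of types. Set

$$\lambda_0=\max\{2,1/t\},\qquad D=(1+\lambda_0)e^{-t\lambda_0^2/2},\qquad L=\sqrt{2t\ln\frac N{3D}},\qquad T=L-t\lambda_0,$$

and take $N$ large enough that $L$ is defined and $T>0$. For $x\le T$ define

$$\varphi(x)=e^{-(L-x)^2/(2t)},\qquad \lambda(x)=\frac{L-x}{t}\ge\lambda_0 .$$

Since $\lambda_0^2\ge2/t$, we have $\varphi'=\lambda\varphi$ and $\varphi''=(\lambda^2-1/t)\varphi\ge\lambda^2\varphi/2$.

Let $F$ be the distribution under which $\ln c$ has density $\varphi'/D$ on $(-\infty,T)$ and an atom of mass $\varphi'(T)/D$ at $T$. Its total mass is $1$, and $F((0,1])=\varphi(0)/D=3/N$.

Take any menu with $\Pi:=D\int\pi\,dF$ finite, and write $\tilde u(x)=u(e^x)$ and $\tilde s(x)=s(e^x)$. The function $\tilde u$ is non-increasing and locally Lipschitz. By Lemma 1(a) and (b),

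$$\Pi\ \ge\ \tilde u(T)\varphi'(T)+\int_{-\infty}^T(-\tilde u')\varphi'\ =\ \int_{-\infty}^T\tilde u\,\varphi''\ \ge\ \frac12\int_{-\infty}^T\tilde u\,\lambda^2\varphi . \tag{5}$$

The equality follows from Tonelli's theorem on substituting $\tilde u(z)=\tilde u(T)+\int_z^T(-\tilde u')$.

Next we pair each type with an imitator whose cost is just under $r$ times as large. For $x\le T-t$ let

$$h(x)=x+t-1/\lambda(x).$$

Then $x\le h(x)\le x+t\le T$ and $h'(x)=1-1/(t\lambda(x)^2)\ge1/2$. Lemma 1(c) and the hypothesis, with $\eta=1/\lambda(x)$, give

$$\tilde u(h(x))\ge\gamma e^x\tilde s(x)/\lambda(x).$$

Also $\lambda(h(x))\ge\lambda(x)-1\ge\lambda(x)/2$. Finally, writing $\delta=h(x)-x\in[0,t]$,

$$\varphi(h(x))=\varphi(x)\,e^{\delta\lambda(x)-\delta^2/(2t)}\ge\varphi(x)\,e^{L-x-1-t/2}.$$

Changing variables by $h$ in the last integral of (5), and inserting these bounds, we obtain

$$\Pi\ \ge\ \frac{\gamma}{16}\,e^{L-1-t/2}\int_{-\infty}^{T-t}\tilde s\,\varphi' .$$

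This controls the work supplied by types up to $e^{T-t}$. Higher types have $\pi\ge e^{T-t}s$ by Lemma 1(a). Adding the two ranges,

$$\int s\,dF\ \le\ Ae^{-L}\int\pi\,dF,\qquad A=\frac{16e^{1+t/2}}{\gamma}+e^{t+t\lambda_0}. \tag{6}$$

Lemma 2 now yields $R\ge e^L/(2A)$. Since $L=\sqrt{2t\ln N}+o(1)$, the result follows. ∎

### 5.3. Classification of Finite Technologies

Define $r^*=\inf\{r\ge1:\rho(r)=0\}$, with $r^*=\infty$ if the set is empty.

**Theorem 4.** *For every technology with finitely many actions and outcomes and $\mathcal W\ne\emptyset$,*

$$\mathrm{OPT}(N)=\begin{cases}\Theta(1)&\text{if }r^*=1,\\[2pt] \Theta\big(e^{\sqrt{2\ln r^*\,\ln N}}\big)&\text{if }1<r^*<\infty,\\[2pt] \Theta(N)&\text{if }r^*=\infty .\end{cases}$$

*The implied constants depend only on the technology. Mechanism 1 attains each bound, and $r^*$ is found by solving one linear programme per adequate action.*

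*Proof.* For an adequate action $a$, consider the triples $(w,r,z)$ with $w\ge0$, $r\ge1$ and

$$\mathbb E_aw-k(a)\ge\mathbb E_{a'}w-k(a'),\qquad z\ge\mathbb E_{a'}w-rk(a')\qquad\text{for all }a'.$$

They form a polyhedron. If it is non-empty, its projection onto $(r,z)$ is the epigraph of a non-negative, convex, piecewise linear function on $[1,\infty)$. The rent function is the minimum of these finitely many functions. So $\rho$ is continuous and piecewise linear with finitely many pieces, and the infimum defining it is attained. Minimising $r$ subject to $z=0$ over each polyhedron, and taking the least value, gives $r^*$.

*Case $r^*=1$.* Take $w\in\mathcal W$ with $U_w(1)=0$, and let $b=1$. Every loser has a best response with zero effort and zero payment. The winner's expected payment is at most $M(w)c_{(2)}$.

*Case $1<r^*<\infty$.* Some $w\in\mathcal W$ has $U_w(r^*)=0$, so Theorem 3(a) applies. The ratio $\rho(r)/(r^*-r)$ is positive and continuous on $[1,r^*)$, and constant near $r^*$. It is therefore at least some $\gamma>0$. For $r=r^*e^{-\eta}\ge1$ we have $r^*-r=r(e^\eta-1)\ge\eta$, so Theorem 3(b) applies.

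*Case $r^*=\infty$.* The function $\rho$ is positive and non-increasing, so its last linear piece is a positive constant. Theorem 2 applies with $\beta=0$, any $w\in\mathcal W$, and $K=M(w)$. ∎

All three cases occur in the example of Section 1. Let half effort succeed with probability $p<1$. A contract with $U_w(r)=0$ pays nothing for failure. It lies in $\mathcal W$ exactly when its prize satisfies $B\ge1$ and $B(1-p)\ge1/2$, and it leaves no rent at $r$ exactly when $r\ge\max\{B,2pB\}$. Hence $r^*=\max\{1,p/(1-p)\}$. If zero effort is instead given a small positive chance of success, every non-zero contract rewards idleness and $r^*=\infty$.

### 5.4. Probabilistic Estimates

In a *finite forecasting problem*, an unknown state takes finitely many values, each with positive prior probability. An action consists of one of finitely many experiments, each with finitely many signals, and a rule mapping signals to a finite set of reports. Observing nothing takes zero effort. The outcome is the report together with the state.

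**Corollary 1.** *Every finite forecasting problem with $\mathcal W\ne\emptyset$ has $\mathrm{OPT}(N)=\Theta(N)$.*

*Proof.* Any $w\in\mathcal W$ is positive at some report and state. Making that report without observing anything gives every type positive utility. Since the infimum defining $\rho$ is attained, $r^*=\infty$. ∎

Now consider the Gaussian model of Papakonstantinou et al. (2011, Section 4), with required precision $1$ and effort $\theta^q$ for precision $\theta$. An agent that chooses $\theta>0$ observes $x\sim\mathcal N(x_0,1/\theta)$ and reports $x+\delta$, for a distortion $\delta$ of its choice. With no prior information on $x_0$, we take the outcome to be the error of the report, which has distribution $\mathcal N(\delta,1/\theta)$. Choosing $\theta=0$ produces no report.

**Corollary 2.** *In this model, for every $q\ge1$, $\mathrm{OPT}(N)=\Theta(N^{1-1/(2q)})$. The upper bound is attained with undistorted reports.*

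*Proof.* We apply Theorem 2 with $\beta=1/(2q-1)$.

Let $w\in\mathcal W$, and let $(\theta,\delta)$ be an adequate best response of type $1$. Its expected payment $g$ satisfies $g\ge\theta^q\ge1$. For $\sigma\in(0,1]$, the density of $\mathcal N(\delta,1/(\sigma\theta))$ is everywhere at least $\sqrt\sigma$ times that of $\mathcal N(\delta,1/\theta)$. Since $w\ge0$,

$$U_w(r)\ge\sqrt\sigma\,g-r\sigma^q\theta^q\ge\theta^q(\sqrt\sigma-r\sigma^q).$$

Choosing $\sqrt\sigma=(2r)^{-\beta}$ gives $\rho(r)\ge\frac12(2r)^{-\beta}$.

For the other hypothesis, let $w$ pay $B\exp(-\varepsilon^2/2)$ for an error $\varepsilon$, and nothing for no report, where $B=2^{5/2}q$. The expected payment is

$$B\sqrt{\frac\theta{1+\theta}}\,\exp\left(-\frac{\delta^2\theta}{2(1+\theta)}\right).$$

So $\delta=0$ is strictly optimal. The resulting utility of type $1$ is concave in $\theta$ and stationary at $\theta=1$, so $w\in\mathcal W$. A best response of type $y$ has $y\theta^q\le B\sqrt\theta$, that is, $\sqrt\theta\le(B/y)^\beta$. Hence $G_w(y)\le B\min\{1,(B/y)^\beta\}$. ∎

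### 5.5. Discussion

The sublinear but unbounded rates require the centre to give up always employing the cheapest agent. Suppose that a unique lowest bidder always acts adequately, and let all of an agent's rivals bid $1$. The agent faces a menu with $s(c)=1$ for $c<1$, so Lemma 1(c) gives $u(1)\ge\rho(r)/r$ for every $r>1$. When all types equal $1$, the centre therefore pays at least $N\rho(r)/r$. This is linear in $N$ for Gaussian estimates and for every finite technology with $r^*>1$.

The lower bound of Theorem 3(b) also survives if the centre knows that types are drawn independently from the distribution $F$ in its proof, and requires only Bayesian truthfulness. Each agent then faces a menu, so (6) and delivery give an expected total payment of at least $e^L/A$. Meanwhile $NF((0,c])\ge3c$ for $1\le c<e^T$. The Chernoff bound gives $\Pr(c_{(2)}>c)\le e^{-2c/3}$ for $c\ge1$, and so $\mathbb E\,c_{(2)}\le2$.

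## 6. Arbitrary Technologies

A general mechanism may offer each agent a menu of lotteries that depends on all the other bids. We now show that this freedom never gains more than a polylogarithmic factor over Mechanism 1.

**Theorem 5.** *There is an absolute constant $C_0$ such that, for every technology with $\mathcal W\neq\emptyset$ and every $N\ge6$, some random-weight auction has overpayment at most $C_0(\ln N)^2\,\mathrm{OPT}(N)$.*

*Proof.* Take any mechanism with finite overpayment $R\ge1$. Put $m=\lceil\log_2N\rceil$, $\eta=1/m$ and $y_j=e^{j\eta}$. Let $J$ be the least index with $y_J\ge4R$, and put $R_1=96R\ln N$. Call a pair $(j,v)$ *admissible* if $0\le j<J$ and $v/y_j\in\mathcal W$.

*Step 1: one contract for a given population.* We claim that for all non-negative $\alpha,\nu_0,\dots,\nu_J$ summing to $1$, some admissible pair satisfies

$$\alpha M(v)+\sum_l\nu_lU_v(y_l)\ \le\ R_1\Big(\alpha+\sum_{l\le j}\nu_l+\frac1N\Big). \tag{7}$$

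Put $\alpha'=\alpha+6/N$, $\nu'_0=\nu_0+\alpha'$, and $\nu'_l=\nu_l$ for $l>0$. Let $F$ give mass $3\nu'_l/(\alpha'N)$ to each $y_l$. These masses total at most $3/(\alpha'N)+3/N\le1$, and we add the remainder to $y_J$. The mass at $y_0=1$ is at least $3/N$, so Lemma 2 supplies a menu. It satisfies $u\le R$ and $\sum_l\nu_lu(y_l)\le\alpha'R/3$.

Since $\pi(y_J)\ge4R\,s(y_J)$, type $y_J$ contributes at most $1/(4N)$ to $\int s\,dF$. Hence

$$\sum_{j<J}\nu'_js(y_j)\ge\alpha'/12 .$$

The partial sums $Q_j=\sum_{l\le j}\nu'_l$ lie in $[\alpha',1+\alpha']$, so

$$\sum_j\nu'_j/Q_j\le1+\ln(1+1/\alpha')\le1+\ln(N/3)\le\ln N .$$

Thus some $j<J$ has $s(y_j)Q_j\ge\alpha'/(12\ln N)$.

Let $v$ be the random contract that the menu gives to type $y_j$. By (2), $\mathbb E\,U_v(c)\le u(c)$ for all $c$. Letting $c\downarrow0$ gives $\mathbb E\,M(v)\le R$ by monotone convergence. The left side of (7) therefore has expectation at most $4\alpha'R/3$. Conditional on the recommendation being adequate, its expectation is at most

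$$\frac{4\alpha'R}{3s(y_j)}\le16R\,Q_j\ln N,$$

which is at most the right side of (7). On that event $(j,v)$ is admissible, so some realisation proves the claim.

*Step 2: one lottery for all populations.* To each admissible pair associate the vector in $\mathbb R^{J+2}$ with coordinates

$$M(v)-R_1\qquad\text{and}\qquad U_v(y_l)-R_1\mathbf 1\{l\le j\}\quad(0\le l\le J).$$

The convex hull of these vectors meets the open set on which all coordinates are below $2R_1/N$. Otherwise a separating hyperplane would give a probability vector whose inner product with each of them is at least $2R_1/N$, contradicting (7).

So there is a finitely supported random admissible pair $(j,v)$ such that, with $b=y_j$,

$$\mathbb E\,M(v)\le2R_1,\qquad \mathbb E\,U_v(y_l)\le R_1\big(\Pr(b\ge y_l)+2/N\big)\quad(0\le l\le J).$$

It follows that for every $y>0$,

$$\mathbb E\,U_v(y)\le2R_1\big(\Pr(b>ye^{-\eta})+1/N\big). \tag{8}$$

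For $y<1$, use $U_v\le M(v)$. For $1\le y<y_J$, round $y$ down to the grid. For $y\ge y_J$, use the bound at $l=J$ and the fact that $b<y_J$.

*Step 3: from rents to payments.* A best response of type $y$ with expected payment $g$ costs that type at most $g$. The same action gives type $ye^{-\eta}$ utility at least $(1-e^{-\eta})g\ge g/(2m)$. Hence $G_v(y)\le2m\,U_v(ye^{-\eta})$, and by (8),

$$\mathbb E\,G_v(y)\le4mR_1\big(\Pr(b>ye^{-2\eta})+1/N\big). \tag{9}$$

It remains to remove the factor $e^{-2\eta}$. Let $\xi\in\{0,\dots,m\}$ be independent of $(j,v)$, with $\Pr(\xi\ge n)=2^{-n}$ for $0\le n\le m$. For every integer $n$,

$$\Pr(\xi\ge n-2)\le4\Pr(\xi\ge n)+2/N .$$

Put $b'=e^{\eta\xi}b$ and $w=v/b\in\mathcal W$. Conditioning on $b$, the last inequality gives $\Pr(b'>ye^{-2\eta})\le4\Pr(b'>y)+2/N$. Using (1), (9) and $e^{\eta\xi}\le e$,

$$\mathbb E\,[b'G_w(y/b')]=\mathbb E\,[e^{\eta\xi}G_v(ye^{-\eta\xi})]\le16e\,mR_1\big(\Pr(b'>y)+1/N\big).$$

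By Theorem 1, the auction defined by $(b',w)$ has overpayment at most $32e\,mR_1=O(R\ln^2N)$. ∎

In particular, for every technology, the least $\Lambda$ achievable in the single-agent inequality (3) determines $\mathrm{OPT}(N)$ to within a factor $O(\log^2N)$.

## 7. Related Work

Our question comes from the discussion of negative payments in Papakonstantinou et al. (2011). Wu (2024) characterises when threshold prizes are optimal for inducing precision under limited liability, for one agent whose cost is known. Hu, Wainwright and Bates (2026) study auctions for data with private costs and quality, where a seller's quality is fixed and is not chosen by hidden effort.

The description of an agent by a hidden action and a private cost per unit of effort is that of Alon, Dütting and Talgam-Cohen (2021), who characterise implementability for a single agent. Castiglioni, Marchesi and Gatti (2023) study menus of randomised contracts. Gottlieb and Moreira (2022) give conditions under which limited liability makes a single contract optimal.

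The qualitative tension that we study is known. Lewis and Sappington (2000) examine how limited wealth hampers the selection of able agents. The closest work is Chakraborty, Khalil and Lawarrée (2021), who show that firms may bid low and then reduce effort, so that a buyer may prefer to limit competition or allocate inefficiently. Bollini, Castiglioni and Marchesi (2026) show that the factor of profit lost to incentive compatibility can grow linearly with the number of agents, in the worst case over instances. We instead fix the technology and find how the least payment grows with $N$. To our knowledge, the classification in Theorem 4, its intermediate rate, and the guarantee in Theorem 5 are new.

Comparing payments with a second-price benchmark follows work on frugality (Archer and Tardos, 2007; Karlin, Kempe and Tamir, 2005). Randomly biased second-price rules appear in Nisan and Ronen (2001), and offers computed from rivals' bids in Goldberg et al. (2006). Lemma 1(b) is the standard envelope argument (Myerson, 1981). The harmonic-sum step in Theorem 5 adapts the usual comparison between one price and many.

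## 8. Conclusions and Future Work

For agents with a common technology and private unit costs, we have determined the cost of forgoing fines up to a constant factor, for every finite technology and for scalar Gaussian estimates with power costs. In the finite case, overpayment stays bounded only if a single agent of known cost can be made to work without receiving any rent. Any positive rent, however small, makes it unbounded as the number of bidders grows.

Three questions remain open. We do not know how much of the factor $\log^2N$ in Theorem 5 is necessary. Our auctions are randomised, and the best deterministic guarantees may be larger. Finally, we have required one agent to meet the target alone. The rates may change when partial estimates are fused, particularly if agents also have private limits on their precision.
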